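\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathcal{P}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Loops in minimal transport networks with fluctuating boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vascular networks are often modeled as minimizing dissipation at a fixed cost in material. Chang and Roper proved that under steady pressure and flow boundary conditions, a global minimizer of the complementary dissipation has no loops and no path between vertices held at equal pressure. When the boundary conditions fluctuate, optimal networks can have loops. We extend their theorem to arbitrary fluctuations, for edges whose cost is proportional to conductance to the power $\gamma\in(0,1)$. A loop or equal-pressure path with $n$ edges can occur in a global minimizer if and only if $n\ge 1/(1-2^{-\gamma})$. Every planar network can be replaced by a loop-free one that performs as well and uses at most a constant multiple of its material, the constant depending only on $\gamma$. For $\gamma<1/3$ planarity is not needed. The graphs that can be optimal for some $\gamma$ under $r$ modes of forcing are exactly the independent graphs of rigidity theory in $\R^r$. For steady conditions we extend the theorem to local minimizers, and show that the whole network contains at most one path between pressure vertices.
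\end{abstract}

\section{Introduction}\label{sec:intro}

The veins of a leaf, the tubes of a slime mold and the blood vessels of an animal all move fluid at a price: power is lost to viscosity, and the conduits must be built and maintained. Murray \cite{murray} balanced these costs in a single vessel and found that its radius should scale as the cube root of its flow. For a whole network the same balance also restricts the topology. If steady inflows and outflows are prescribed, optimal networks have no loops \cite{banavar,durand,burger}. Alkhaled, Haskovec and Nik \cite{ahn} have recently proved this for all local minimizers, even for power-law fluids.

Chang and Roper \cite{cr} allowed pressures, as well as flows, to be prescribed. They introduced the complementary dissipation, which accounts for the work done at the pressure vertices. Their main result is that its global minimizers obey Murray's law, have no loops, and do not connect two vertices held at the same pressure.

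These theorems assume steady boundary conditions. Corson \cite{corson} and Katifori, Sz\"oll\H{o}si and Magnasco \cite{katifori} found that loops appear when dissipation is averaged over fluctuating sources. Their onset has since been studied numerically and in particular networks \cite{kaiser,lonardi1,tovar}. Lonardi et al.\ \cite{lonardi2} showed that the problem reduces to the steady one when all the sources vary in unison, and observed that loops multiply as more modes are added.

A ring shows what can happen. Take $n$ identical Poiseuille tubes, oriented around the ring, with conductances constrained by $\sum_i\kappa_i^{1/2}=1$. Let $a_1,\dots,a_n$ be random variables with
\begin{equation}\label{eq:simplex}
\mathbb{E}\,a_i^2=1,\qquad \mathbb{E}\,a_ia_j=-\frac1{n-1}\quad(i\ne j),
\end{equation}
and inject $a_{i+1}-a_i$ at the vertex between edges $i$ and $i+1$. With equal conductances, edge $i$ carries $a_i$ and the mean dissipation is $n^3$. If edge $j$ is removed, edge $i$ carries $a_i-a_j$, whose mean square is $2n/(n-1)$, and the least mean dissipation is $2n(n-1)^2$. So it pays to open a triangle ($24<27$), but not a square ($72>64$).

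The example raises two questions. Could other lengths, other statistics or a surrounding network make a triangle optimal? And can the small gains from many loops accumulate, so that trees are arbitrarily bad in a large network?

We show that the answer to the first question is no. The ring above is extremal for every cost exponent, and this determines exactly which loop lengths are possible. The answer to the second is also no for planar networks, and for all networks if the cost is sufficiently concave. The closest earlier bounds that we know come from buy-at-bulk network design \cite{aa} and low-stretch spanning trees \cite{akpw,an}; they lose a power of the logarithm of the number of vertices. We also identify the graphs that can be optimal under a given number of modes, and sharpen the theorem of \cite{cr} in its original steady setting.

\section{Notation}\label{sec:notation}

The available vessels are the edges of a finite simple graph, each with a fixed orientation. A \emph{network} assigns a conductance $\kappa_e\ge0$ to each edge. Its \emph{support} is formed by the edges with $\kappa_e>0$, and its loops and paths are the cycles and simple paths of the support.

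Flows and pressures lie in the real Hilbert space $\Hi=L^2(\Omega)$ of a probability space, so that $\langle x,y\rangle=\mathbb{E}\,xy$ and $\|x\|$ is a root mean square. Time averages are a special case. A pressure $\bar p_k\in\Hi$ is prescribed at each vertex of a possibly empty set $\Pn$. An inflow $q_k\in\Hi$, possibly zero, is prescribed at every other vertex. Nothing is assumed about the distribution or correlations of these data. Their \emph{rank} is the dimension of the span of the $q_k$ and the differences $\bar p_k-\bar p_l$. Steady boundary conditions have rank at most one.

A flow $Q$ assigns $Q_e\in\Hi$ to each edge, and $(\dv Q)_k$ is the net flow out of $k$ along its edges. The flow is \emph{admissible} if $(\dv Q)_k=q_k$ for $k\notin\Pn$. For $e$ oriented from $k$ to $l$ we write $\nabla_ep=p_k-p_l$. A \emph{Kirchhoff flow} is an admissible flow $Q_e=\kappa_e\nabla_ep$ with $p=\bar p$ on $\Pn$. It exists exactly when the inflows sum to zero on each component of the support that has no pressure vertex, isolated vertices included. It is then unique. (Apply \cite[Appendix]{cr} to each coordinate of the data.) Such networks are called \emph{physical}, and we assume that networks using every edge are physical.

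After subtracting one prescribed pressure from all pressures, we may project a solution orthogonally onto the span that defines the rank, and it remains a solution. So the Kirchhoff flow takes values in that span, and the pressures can be chosen in a translate of it.

\section{Results}\label{sec:results}

\begin{definition}
The mean complementary dissipation of conductances $\kappa$ and a flow $Q$ is
\begin{equation}\label{eq:f}
f(\kappa,Q)=\sum_e\frac{\|Q_e\|^2}{\kappa_e}-2W(Q),\qquad
W(Q)=\sum_{k\in\Pn}\langle\bar p_k,(\dv Q)_k\rangle ,
\end{equation}
where $0/0=0$ and $t/0=\infty$ for $t>0$. We write $f(\kappa)$ for its value at the Kirchhoff flow, and put $f(\kappa)=\infty$ if $\kappa$ is not physical.
\end{definition}

If $\Pn$ is empty, or all prescribed pressures agree, then $f$ is the mean dissipation up to a constant. We fix $0<\gamma<1$ and weights $d_e>0$. A local or global \emph{minimizer} is a physical network that minimizes $f$ locally or globally under the material constraint
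\begin{equation}\label{eq:K}
\sum_e d_e\kappa_e^\gamma=K>0.
\end{equation}
For Poiseuille flow, $\gamma=1/2$ fixes the total volume and $\gamma=1/4$ the total wall area. The problem of \cite{cr} is the case of steady data and $\gamma=1/2$. As there, we must exclude networks whose Kirchhoff flow vanishes identically; all others are said to \emph{carry flow}.

\begin{proposition}\label{prop:murray}
A global minimizer exists. Every local minimizer that carries flow satisfies Murray's law: for some $a>0$,
\begin{equation}\label{eq:murray}
\kappa_e=a\,\bigl(\|Q_e\|^2/d_e\bigr)^{1/(1+\gamma)}\quad\text{for all }e.
\end{equation}
\end{proposition}

This proposition is preparatory. For flow boundary conditions, relation \eqref{eq:murray} is due to Corson \cite{corson}.

\begin{definition}
A circuit is a loop, or a path whose ends are two pressure vertices $k\neq l$ with $\bar p_k=\bar p_l$.
\end{definition}

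In this language, \cite{cr} shows that steady global minimizers have no circuits. That leaves room for any number of connections between unequal pressures. Our first theorem allows only one.

\begin{theorem}\label{thm:steady}
Suppose that the boundary conditions are steady, or more generally have rank one. A local minimizer that carries flow has no circuits, and contains at most one path whose ends are two pressure vertices.
\end{theorem}

One such path can occur, as a single edge between two unequal pressures shows. The next two theorems hold for boundary conditions of any rank. Put
\[
\rho_n=2^\gamma\Bigl(1-\frac1n\Bigr).
\]

\begin{theorem}\label{thm:girth}
Let $S$ be a circuit with $n$ edges in a global minimizer that carries flow.
\begin{enumerate}
\item[(i)] We have $\rho_n\ge1$, that is, $n\ge1/(1-2^{-\gamma})$.
\item[(ii)] Some edge of $S$ can be removed without increasing $f$, by changing only the conductances on $S$ and multiplying the material on $S$ by at most $\rho_n$.
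\end{enumerate}
Conversely, whenever $\rho_n\ge1$, a circuit of either kind with $n$ edges is a global minimizer for suitable boundary conditions, and for these the factor in (ii) cannot be lowered.
\end{theorem}

Thus the shortest possible loop has four edges at fixed volume, and seven at fixed wall area.

Opening loops one at a time by (ii) could charge the same edge repeatedly. The following theorem removes all of them at a bounded price. In it $\Lambda$ is the absolute constant of Lemma~\ref{lem:partition} below.

\begin{theorem}\label{thm:forest}
Let $\kappa$ be any physical network, with material $K$. In each of the following cases there is a physical network $\kappa'$ without loops, supported within the support of $\kappa$, that has $f(\kappa')\le f(\kappa)$ and material at most $A^{1+\gamma}K$:
\begin{enumerate}
\item[(i)] the support of $\kappa$ is planar, and $A=4(10\Lambda)^{4\gamma/(1-\gamma)}$;
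\item[(ii)] the support is arbitrary, $\gamma<1/3$, and $A=1/(1-3\gamma)$.
\end{enumerate}
Even for planar networks, the factor $A^{1+\gamma}$ cannot be replaced by a number smaller than $2^\gamma$ or smaller than $1/(121(1-\gamma))$.
\end{theorem}

Finally we ask what takes the place of forests at rank $r$.

\begin{definition}
A self-stress of a graph with vertices placed at points $p_k\in\R^r$ is a set of real edge weights $\omega_{kl}=\omega_{lk}$ such that $\sum_l\omega_{kl}(p_k-p_l)=0$ at every vertex $k$. The graph is $r$-independent if some placement in $\R^r$ has no nonzero self-stress.
\end{definition}

The $1$-independent graphs are the forests. By the theorem of Pollaczek-Geiringer and Laman \cite{laman}, a graph is $2$-independent exactly when every set of $v\ge2$ vertices spans at most $2v-3$ edges.

\begin{theorem}\label{thm:rank}
For $r\ge1$ and a graph $H$ with at least one edge, the following are equivalent.
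\begin{enumerate}
\item[(a)] $H$ is $r$-independent.
\item[(b)] For some $\gamma\in(0,1)$ and some problem of rank at most $r$, $H$ is the support of a local minimizer that carries flow.
\item[(c)] There are weights $d_e$, a budget $K$ and flow boundary conditions of rank at most $r$ on $H$ such that, for all $\gamma$ close enough to $1$, the global minimizer is unique and carries flow on every edge of $H$.
\end{enumerate}
\end{theorem}

\section{Proof of Proposition \ref{prop:murray}}\label{sec:murray}

We use the principles of Thomson and Dirichlet, which are verified in Appendix~\ref{app:var}:
\begin{gather}
f(\kappa)=\min_{Q\text{ admissible}}f(\kappa,Q)=\sup_{p=\bar p\text{ on }\Pn}g(\kappa,p),\label{eq:var}\\
g(\kappa,p)=2\sum_{k\notin\Pn}\langle q_k,p_k\rangle-\sum_e\kappa_e\|\nabla_ep\|^2.\notag
\end{gather}
We also eliminate the conductances in the usual way \cite{durand,cr,burger}. For a set $S$ of edges let
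\[
\alpha=\frac{2\gamma}{1+\gamma}\in(0,1),\qquad c_e=d_e^{1/(1+\gamma)},\qquad C_S(Q)=\sum_{e\in S}c_e\|Q_e\|^\alpha ,
\]
and write $C$ for the sum over all edges. Suppose that $\kappa$ spends material $K_S>0$ on $S$. Whenever $\|Q_e\|^2/\kappa_e$ is finite we have
$c_e\|Q_e\|^\alpha=(\|Q_e\|^2/\kappa_e)^{\gamma/(1+\gamma)}(d_e\kappa_e^\gamma)^{1/(1+\gamma)}$.
H\"older's inequality therefore gives
\begin{equation}\label{eq:holder}
\sum_{e\in S}\frac{\|Q_e\|^2}{\kappa_e}\ge K_S^{-1/\gamma}\,C_S(Q)^{(1+\gamma)/\gamma}.
\end{equation}
If $Q$ is not identically zero on $S$, equality holds exactly when \eqref{eq:murray} holds on $S$. We call these the \emph{Murray conductances} of $Q$ with material $K_S$.

\begin{proof}[Proof of Proposition \ref{prop:murray}]
By \eqref{eq:var}, $f$ is a supremum of affine functions of $\kappa$, so it is lower semicontinuous. It is finite somewhere on the compact set \eqref{eq:K}, and so attains a finite minimum there.

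Let $\kappa$ be a local minimizer with Kirchhoff flow $Q\ne0$. For nearby $\kappa'$ satisfying \eqref{eq:K},
\[
f(\kappa',Q)\ge f(\kappa')\ge f(\kappa)=f(\kappa,Q).
\]
In the variables $d_e\kappa_e^\gamma$ the constraint set is a simplex and $f(\cdot,Q)$ is convex. Hence $\kappa$ minimizes $f(\cdot,Q)$ globally. So equality holds in \eqref{eq:holder}, which is \eqref{eq:murray}.
\end{proof}

In particular $Q_e\ne0$ throughout the support of such a minimizer. We record two more consequences of \eqref{eq:holder}. A \emph{variation} is a flow $Z$ on the support of $\kappa$ with $\dv Z=0$ outside $\Pn$ and $W(Z)=0$. Sending a common value $\zeta\in\Hi$ along every edge of a circuit gives a variation.

\begin{lemma}\label{lem:variation}
If $Q\ne0$ is the Kirchhoff flow of a local minimizer, then $C(Q+Z)\ge C(Q)$ for all sufficiently small variations $Z$. For a global minimizer this holds for all variations.
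\end{lemma}

\begin{proof}
Let $\kappa'$ be the Murray conductances of $Q+Z$ with material $K$, or let $\kappa'=\kappa$ if $Q+Z=0$. Then
\[
f(\kappa')-f(\kappa)\le f(\kappa',Q+Z)-f(\kappa,Q)
=K^{-1/\gamma}\bigl[C(Q+Z)^{(1+\gamma)/\gamma}-C(Q)^{(1+\gamma)/\gamma}\bigr].
\]
Moreover $\kappa'\to\kappa$ as $Z\to0$, by Proposition~\ref{prop:murray}.
\end{proof}

\begin{lemma}\label{lem:material}
Let $\kappa$ be physical with Kirchhoff flow $Q$, and let $S$ be a nonempty subset of its support. Let $Z$ be a variation on $S$ with $C_S(Q+Z)\le\lambda C_S(Q)$, where $\lambda>0$. Then there is a physical $\kappa'$ with $f(\kappa')\le f(\kappa)$ that equals $\kappa$ outside $S$, vanishes on the edges of $S$ where $Q+Z$ vanishes, and spends at most $\lambda^{1+\gamma}K_S$ on $S$.
\end{lemma}

\begin{proof}
On $S$ use the Murray conductances of $Q+Z$ with material $\lambda^{1+\gamma}K_S$, or zero if $Q+Z$ vanishes on all of $S$. The dissipation of $Q+Z$ on $S$ is then at most the right side of \eqref{eq:holder}. Hence $f(\kappa')\le f(\kappa',Q+Z)\le f(\kappa,Q)$.
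\end{proof}

For the examples we need a converse. Suppose that $W\equiv0$, and that the minimum $C_*$ of $C$ over admissible flows is positive. By \eqref{eq:var} and \eqref{eq:holder}, the global minimum of $f$ is $K^{-1/\gamma}C_*^{(1+\gamma)/\gamma}$. It is attained by the Murray conductances of any admissible flow with $C=C_*$. A network with material $K'$ and Kirchhoff flow $Q'$ can match this value only if
\begin{equation}\label{eq:converse}
K'/K\ge\bigl(C(Q')/C_*\bigr)^{1+\gamma}.
\end{equation}

\section{Proof of Theorem \ref{thm:steady}}

\begin{proof}
We apply the concavity argument of \cite{banavar,cr,burger} to all perturbations that leave the pressure work unchanged. Since the rank is one, $Q_e=t_ew$ for a unit vector $w\in\Hi$ and real numbers $t_e$, which are nonzero on the support. Let $Y$ be the space of real flows on the support with zero divergence outside $\Pn$.

Suppose that $z\in Y$ is nonzero and $W(zw)=0$. Then $szw$ is a variation for every real $s$, and
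\[
C(Q+szw)=\sum_ec_e|t_e+sz_e|^\alpha
\]
is strictly concave near $s=0$. This contradicts Lemma~\ref{lem:variation}. So the linear functional $z\mapsto W(zw)$ is injective on $Y$, and $\dim Y\le1$.

The unit flow along a circuit would lie in the kernel of this functional, so there are no circuits. Unit flows along two different paths between pressure vertices would be linearly independent elements of $Y$, because their supports differ. So there is at most one such path.
\end{proof}

\section{Proof of Theorem \ref{thm:girth}}

At higher rank $C$ need not be concave along circuit flows. We instead compare the circuit with a weighted average of the $n$ ways of opening it. We need an elementary inequality of a known type \cite{jameson}, which is proved in Appendix~\ref{app:ineq}:
\begin{equation}\label{eq:elem}
(x+y)^{1+\gamma}\le x^{1+\gamma}+y^{1+\gamma}+(2^{1+\gamma}-2)(xy)^{(1+\gamma)/2}\qquad(x,y>0).
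\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:girth}]
Orient the edges $1,\dots,n$ of $S$ consistently. Their flows $Q_i$ are nonzero, and by Lemma~\ref{lem:variation} the function
$\Phi(\zeta)=\sum_ic_i\|Q_i+\zeta\|^\alpha$ on $\Hi$ is minimized at $\zeta=0$. Put
\[
w_i=\frac{c_i\|Q_i\|^\alpha}{\Phi(0)},\qquad b_i=\frac{Q_i}{\|Q_i\|^2},\qquad \sigma=\sum_iw_i\|b_i\|^2,\qquad
\theta=\min_j\frac{\Phi(-Q_j)}{\Phi(0)}\ge1 .
\]
The $w_i$ sum to one, and $\nabla\Phi(0)=0$ says that $\sum_iw_ib_i=0$. Consequently
\begin{equation}\label{eq:variance}
\sum_{i<j}w_iw_j\|b_i-b_j\|^2=\sigma .
\end{equation}
Expanding the square shows that $\|b_i-b_j\|=\|Q_i-Q_j\|/(\|Q_i\|\,\|Q_j\|)$. So for every $j$,
\[
\theta\le\sum_iw_i\frac{\|Q_i-Q_j\|^\alpha}{\|Q_i\|^\alpha}=\sum_iw_i\frac{\|b_i-b_j\|^\alpha}{\|b_j\|^\alpha}.
\]
Multiply by $w_j\|b_j\|^2$ and sum over $j$. Write $x_j=\|b_j\|^{2-\alpha}$, so that $x_j^{1+\gamma}=\|b_j\|^2$. H\"older's inequality and \eqref{eq:variance} give
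\begin{equation}\label{eq:average}
\theta\sigma\le\sum_{i<j}w_iw_j(x_i+x_j)\|b_i-b_j\|^\alpha\le X^{1/(1+\gamma)}\sigma^{\gamma/(1+\gamma)},
\end{equation}
where $X=\sum_{i<j}w_iw_j(x_i+x_j)^{1+\gamma}$.

To bound $X$, let $t_i=w_i\|b_i\|$ and $T=\sum_it_i$. By the Cauchy--Schwarz inequality, $\sum_it_i^2\ge T^2/n$ and $0<T^2\le\sigma$. By \eqref{eq:elem},
\begin{align*}
X&\le\sum_iw_i(1-w_i)\|b_i\|^2+(2^{1+\gamma}-2)\sum_{i<j}t_it_j\\
&=\sigma+(2^\gamma-1)T^2-2^\gamma\sum_it_i^2\ \le\ \sigma+(\rho_n-1)T^2 .
\end{align*}
Together with \eqref{eq:average} this yields
\[
1\le\theta^{1+\gamma}\le1+(\rho_n-1)\frac{T^2}{\sigma}.
\]
Since $T>0$ we must have $\rho_n\ge1$, which is (i). Since $T^2\le\sigma$ we then have $\theta^{1+\gamma}\le\rho_n$. Part (ii) follows from Lemma~\ref{lem:material}, with $\lambda=\theta$ and $\zeta=-Q_j$ for a minimizing index $j$.

For the converse let $\rho_n\ge1$, which forces $n\ge3$. Take the ring of Section~\ref{sec:intro}, with $d_e=1$ and $\Pn=\emptyset$. Vectors satisfying \eqref{eq:simplex} exist: they are the vertices of a regular simplex. The admissible flows are $Q_i=a_i+\zeta$. The flow with $\zeta=0$ has $C=n$, and every admissible flow that vanishes on an edge has
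\[
C=(n-1)\Bigl(\frac{2n}{n-1}\Bigr)^{\alpha/2}=n\rho_n^{1/(1+\gamma)}.
\]
Consider a global minimizer. If it omits an edge, then $C_*=n\rho_n^{1/(1+\gamma)}\ge n$. If it does not, then $\theta=n\rho_n^{1/(1+\gamma)}/C_*$, and the bound $\theta^{1+\gamma}\le\rho_n$ again gives $C_*\ge n$. Hence $C_*=n$, and the uniform ring is a global minimizer. By \eqref{eq:converse}, a network that omits an edge needs at least $\rho_n$ times the material to match it.

To obtain a path, split one vertex of the ring into two pressure vertices held at zero. This changes neither the admissible flows nor $f$.
\end{proof}

\section{Proof of Theorem \ref{thm:forest}}

Both upper bounds follow from a statement about flows:
\begin{quote}
$(*)$ For a flow $Q$ with support $H$, there is a flow $Q'$ supported on a forest in $H$ such that $\dv Q'=\dv Q$ at every vertex and $C(Q')\le A\,C(Q)$.
\end{quote}
Indeed, if $Q$ is the Kirchhoff flow then $Q'-Q$ is a variation, and we apply Lemma~\ref{lem:material} with $S$ the whole support of $\kappa$. It suffices to prove $(*)$ for connected $H$.

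For planar graphs we use the following theorem. It is the planar case of the strong-diameter padded decomposition of Abraham, Gavoille, Gupta, Neiman and Talwar \cite{aggnt}, which builds on \cite{kpr}.

\begin{lemma}[\cite{aggnt}]\label{lem:partition}
There is an absolute constant $\Lambda\ge1$ with the following property. For every finite planar graph and every $\Delta\ge1$ there is a random partition of the vertices such that each class induces a connected subgraph of diameter at most $\Delta$ edges, and each edge joins different classes with probability at most $\Lambda/\Delta$.
\end{lemma}

We feed these partitions into the contraction scheme of Alon, Karp, Peleg and West \cite{akpw}, run on the dual graph. The planar duality between stretch and congestion appears in \cite{af}, and the advantage of fractional moments of stretch in \cite{cmppx}.

\begin{proof}[Proof of (i)]
Draw $H$ in the plane, and let $H^*$ be its dual. Give the dual edge $e^*$ the length $u_e=\|Q_e\|$. By scaling $Q$ we may assume that every $u_e\ge1$.

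If $T^*$ is a spanning tree of $H^*$, the edges whose duals are not in $T^*$ form a spanning tree $T$ of $H$. For $e\in T$, the edges of $H$ between the two components of $T-e$ are $e$ and the duals of the edges of the path in $T^*$ that joins the ends of $e^*$. Let $L_e$ be the length of that path. Let $Q'$ be the unique flow on $T$ with $\dv Q'=\dv Q$. Its value on $e$ is the net flow of $Q$ between the two components, so
\begin{equation}\label{eq:dual}
\|Q'_e\|\le u_e+L_e .
\end{equation}

We choose $T^*$ at random. Set
\[
M=(10\Lambda)^{1/(1-\alpha)},\qquad\Delta=M/5\ge2\Lambda .
\]
We build forests $\emptyset=F_0\subseteq F_1\subseteq\cdots$ on the vertices of $H^*$ such that every path in $F_j$ has length at most $M^j$. Given $F_j$, contract each of its components, and keep only the remaining edges of length at most $M^j$. After discarding self-loops and merging parallel edges we have a planar graph, which we partition by Lemma~\ref{lem:partition}. In each class take a breadth-first spanning tree. For each edge of these trees add one of the kept dual edges that it represents to $F_j$. The result is a forest $F_{j+1}$. A path in it uses at most $2\Delta$ new edges and $2\Delta+1$ components of $F_j$, so its length is at most $(4\Delta+1)M^j\le M^{j+1}$.

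Fix $e$, and let $i\ge0$ be the least integer with $u_e\le M^i$, so that $M^i\le Mu_e$. Let $N\ge1$ be the least integer for which the ends of $e^*$ lie in one component of $F_{i+N}$. At each step $j\ge i$ at which the ends are in different components, $e^*$ is kept, and they stay separated with conditional probability at most $\Lambda/\Delta$. Hence
\[
\Pr(N\ge m)\le(\Lambda/\Delta)^{m-1}.
\]
In particular the forests almost surely reach a spanning tree $T^*$. By \eqref{eq:dual},
$\|Q_e'\|\le u_e+M^{i+N}\le2M^{N+1}u_e$, and this bound is trivial for $e\notin T$. Since $M^\alpha\Lambda/\Delta=1/2$, the average of $\|Q'_e\|^\alpha$ over the random construction is at most
\[
(2M^2u_e)^\alpha\sum_{m\ge1}\Bigl(\frac{M^\alpha\Lambda}{\Delta}\Bigr)^{m-1}\le4M^{2\alpha}u_e^\alpha=A\|Q_e\|^\alpha .
\]
Multiplying by $c_e$ and summing shows that some outcome satisfies $(*)$.
\end{proof}

Without planarity we remove one unbranched chain of edges at a time and reroute its flow electrically. The chain is selected by a trace identity equivalent to Foster's theorem \cite{foster}. Pruning of single edges by effective resistance is studied in \cite{pruning}.

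\begin{proof}[Proof of (ii)]
We prove $(*)$ by induction on the number of edges of $H$, the empty case being trivial. If $H$ has a vertex of degree one, apply the hypothesis to the flow on all edges but the one at that vertex, and put that edge back. So assume that $H$ is connected and all its degrees are at least two.

Among the flows on $H$ with the same divergence as $Q$ and with values in the finite-dimensional span of the $Q_e$, choose one that minimizes $C$. If its support is smaller than $H$, the hypothesis applies. So assume that $Q$ is this minimizer. Put
\[
R_e=c_e\|Q_e\|^{\alpha-2},\qquad \mathcal E(Z)=\sum_{e\in H}R_e\|Z_e\|^2 .
\]
Then $\mathcal E(Q)=C(Q)$. For divergence-free $Z$ on $H$ with values in the same span, stationarity gives $\sum_eR_e\langle Q_e,Z_e\rangle=0$, and hence
\begin{equation}\label{eq:pyth}
\mathcal E(Q+Z)=C(Q)+\mathcal E(Z).
\end{equation}

Let $\beta\ge1$ be the dimension of the space of real divergence-free flows on $H$. Divide $H$ into \emph{chains}: maximal paths, possibly closed, whose interior vertices have degree two. There are at most $3\beta$ chains. This is clear if $H$ is a cycle, which counts as one chain. Otherwise the $m$ chains are the edges of a connected multigraph of minimum degree at least three. It has $v\le2m/3$ vertices, so $\beta=m-v+1>m/3$.

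Let $z^1,\dots,z^\beta$ be a basis of the real divergence-free flows that is orthonormal for the inner product $\sum_eR_ez_ez'_e$. Put $s_e=\sum_j(z_e^j)^2$. Then $\sum_eR_es_e=\beta$, and $s_e$ is constant along each chain. So there is a chain $S$, with common value $s$, for which
\[
s\sum_{e\in S}R_e\ge\frac13 .
\]
Choose $h\in S$ with $\|Q_h\|$ least. The real flow $z=s^{-1}\sum_jz_h^jz^j$ has $z_h=1$ and $\sum_eR_ez_e^2=1/s$. So $\tilde Q=Q-zQ_h$ has the same divergence as $Q$ and vanishes on $h$. By \eqref{eq:pyth},
\begin{equation}\label{eq:energy}
\mathcal E(\tilde Q)=C(Q)+\frac{\|Q_h\|^2}{s}\le C(Q)+3\sum_{e\in S}R_e\|Q_h\|^2\le C(Q)+3C_S(Q).
\end{equation}

Apply the induction hypothesis to the restriction of $\tilde Q$ to $H\setminus S$, and add back $\tilde Q$ on $S$. The resulting flow $Q'$ has the right divergence. It is supported on a forest, because a cycle that uses an edge of $S$ must also use $h$. By the weighted arithmetic--geometric mean inequality,
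\[
c_e\|\tilde Q_e\|^\alpha=\bigl(c_e\|Q_e\|^\alpha\bigr)^{\frac1{1+\gamma}}\bigl(R_e\|\tilde Q_e\|^2\bigr)^{\frac\gamma{1+\gamma}}
\le\frac{c_e\|Q_e\|^\alpha+\gamma R_e\|\tilde Q_e\|^2}{1+\gamma}.
\]
Using $A\ge1$ and then \eqref{eq:energy}, we obtain
\begin{align*}
C(Q')&\le C_S(\tilde Q)+A\,C_{H\setminus S}(\tilde Q)
\le\frac{C_S(Q)+A\,C_{H\setminus S}(Q)+A\gamma\,\mathcal E(\tilde Q)}{1+\gamma}\\
&\le A\,C(Q)+\frac{1-A(1-3\gamma)}{1+\gamma}\,C_S(Q)=A\,C(Q).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of the lower bounds]
The rings of Theorem~\ref{thm:girth} require the factor $\rho_n$, which tends to $2^\gamma$. The second bound is weaker than this when $\gamma<1/2$, so let $\gamma\ge1/2$. Put
\[
J=\Bigl\lfloor\frac1{1-\alpha}\Bigr\rfloor=\Bigl\lfloor\frac{1+\gamma}{1-\gamma}\Bigr\rfloor\ge\frac1{1-\gamma}.
\]

We use the diamond graphs, a standard obstruction to approximation by trees \cite{gnrs}. Let $G_0$ be one oriented edge. Obtain $G_j$ from $G_{j-1}$ by replacing each edge $x\to y$ by two paths $x\to v\to y$ and $x\to v'\to y$. The $2\cdot4^{j-1}$ new vertices form generation $j$. The graph $G_J$ is planar and has $4^J$ edges. In it each edge of $G_j$ has become a copy of $G_{J-j}$, whose ends are $2^{J-j}$ edges apart.

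Take $d_e=1$, $\Pn=\emptyset$, and orthonormal vectors $w_v\in\Hi$ indexed by the vertices of generations $1,\dots,J$. For each $v$ created in generation $j$ on a path $x\to v\to y$, inject $2^{J-j}w_v$ at $v$ and withdraw it at $y$. Splitting this flow evenly at every later generation puts $w_v$ on each edge of the copy that replaces $v\to y$. An edge lies in at most one such copy per generation, so its total flow has norm at most $\sqrt J$. Hence $C_*\le4^JJ^{\alpha/2}$.

Now let $Q'$ be an admissible flow on a forest. Its component along $w_v$ has size $2^{J-j}$ on the forest path from $v$ to $y$. The first $2^{J-j}$ edges of this path lie in the copies replacing $x\to v$ and $v\to y$, since the path can leave these only through $x$ or $y$. These copies share no edges for different $v$ of one generation. Writing $i=J-j$, we find that at least $4^J2^{-i-1}$ edges have $\|Q'_e\|\ge2^i$, for each $0\le i<J$.

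For every $t\ge0$ we have $t^\alpha\ge(1-2^{-\alpha})\sum_{i\ge0,\,2^i\le t}2^{i\alpha}$. Since $\alpha\ge2/3$ and $J(1-\alpha)\le1$,
\[
C(Q')\ge\frac{1-2^{-\alpha}}2\,4^J\sum_{i=0}^{J-1}2^{-i(1-\alpha)}\ge\frac{1-2^{-2/3}}4\,4^JJ\ge\frac{4^JJ}{11}.
\]
By \eqref{eq:converse}, a loop-free network that matches a global minimizer has
\[
K'/K\ge\bigl(J^{1-\alpha/2}/11\bigr)^{1+\gamma}\ge J/121 .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:rank}}

\begin{proof}
Clearly (c) implies (b). Assume (b). By Section~\ref{sec:notation} the pressures $p_k$ can be chosen in an affine space of dimension at most $r$, so they give a placement of $H$ in $\R^r$. Suppose that $\omega$ is a nonzero self-stress of this placement. The flow $Z_e=\omega_e\nabla_ep=(\omega_e/\kappa_e)Q_e$ has zero divergence everywhere, so it is a variation. But
\[
C(Q+sZ)=\sum_{e\in H}c_e\|Q_e\|^\alpha(1+s\omega_e/\kappa_e)^\alpha
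\]
is strictly concave near $s=0$, contrary to Lemma~\ref{lem:variation}. This proves (a).

Assume (a). Let $p^0$ be a placement in $\R^r\subseteq\Hi$ with no nonzero self-stress, and put $u_e=\nabla_ep^0$. Each $u_e$ is nonzero, since otherwise a weight on $e$ alone would be a self-stress. Choose
\[
\Pn=\emptyset,\qquad q=\dv u,\qquad d_e=\|u_e\|^2,\qquad K=\sum_ed_e .
\]
The network with all conductances equal to one satisfies \eqref{eq:K}, has Kirchhoff flow $u$, and has $f=K$. We show that every other network $\kappa=1+x$ satisfying \eqref{eq:K} does worse when $\gamma$ is close to one.

The linear map $x\mapsto\mathcal Rx=\dv(x_eu_e)$ is injective, so $\|\mathcal Rx\|^2\ge\lambda\sum_ed_ex_e^2$ for some $\lambda>0$. For $\gamma\ge1/2$ the constraint gives $\kappa_e\le(K/d_e)^2$. So there is a constant $B$, independent of $\gamma$ and $\kappa$, such that $\sum_e\kappa_e\|\nabla_e\phi\|^2\le B\|\phi\|^2$ for all $\phi$. Taking $\phi=-\mathcal Rx/B$ in \eqref{eq:var},
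\begin{align*}
f(\kappa)\ge g(\kappa,p^0+\phi)&=K-\sum_ed_ex_e-2\langle\mathcal Rx,\phi\rangle-\sum_e\kappa_e\|\nabla_e\phi\|^2\\
&\ge K-\sum_ed_ex_e+\frac\lambda B\sum_ed_ex_e^2 .
\end{align*}
By convexity $(1+t)^{\gamma-1}\ge1-(1-\gamma)t$ for $t>-1$. Multiplying by $1+t$ gives
\[
(1+t)^\gamma\ge1+\gamma t-(1-\gamma)t^2,
\]
which also holds at $t=-1$. With \eqref{eq:K} this implies $\sum_ed_ex_e\le\frac{1-\gamma}\gamma\sum_ed_ex_e^2$. Hence $f(\kappa)>K$ for all $x\ne0$ once $(1-\gamma)/\gamma<\lambda/B$. This proves (c).
\end{proof}

\section{Discussion}

The absence of loops in minimal networks depends on steady forcing, but two weaker forms of it survive arbitrary fluctuations in pressure and flow. Short loops are never globally optimal. And in a planar network all the loops together save at most a bounded factor of material, however large the network is.

Theorem~\ref{thm:girth} gives a test that needs no knowledge of the boundary conditions. Suppose that a measured or computed network carries flow and contains a triangle at fixed volume, or a loop of at most six edges at fixed wall area. Then it is not a global minimizer of \eqref{eq:f}. Here every point at which fluid enters or leaves counts as a vertex. Such a loop may belong to a local minimizer, or may serve another purpose, such as resistance to damage \cite{katifori}, which we have not modeled.

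Theorem~\ref{thm:forest} is incomplete in two respects. The planar constant is large: it grows exponentially in $1/(1-\gamma)$, whereas our lower bound grows linearly. More importantly, we have not proved a bound independent of size for nonplanar networks with $\gamma\ge1/3$. This range includes three-dimensional vascular beds of fixed volume. Theorems~\ref{thm:steady}, \ref{thm:girth} and \ref{thm:rank} need no assumption on the geometry.

\appendix

\section{The variational principles}\label{app:var}

Thomson's principle with pressure vertices is proved for steady data in \cite{cr}. One identity gives both halves of \eqref{eq:var} in general. Let $Q$ be admissible and vanish where $\kappa$ does, and let $p=\bar p$ on $\Pn$. Summation by parts gives
$\sum_e\langle Q_e,\nabla_ep\rangle=W(Q)+\sum_{k\notin\Pn}\langle q_k,p_k\rangle$. Therefore
\[
f(\kappa,Q)-g(\kappa,p)=\sum_{\kappa_e>0}\frac{\|Q_e-\kappa_e\nabla_ep\|^2}{\kappa_e}\ge0 ,
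\]
with equality for the Kirchhoff flow and its pressures. This proves \eqref{eq:var} for physical $\kappa$.

If $\kappa$ is not physical, some component $U$ of its support has no pressure vertex and has total inflow $q_U\ne0$. Then $f(\kappa,Q)=\infty$ for every admissible $Q$. Adding $tq_U$ to the pressures on $U$ raises $g$ by $2t\|q_U\|^2$, so the supremum is also infinite.

\section{Proof of inequality \eqref{eq:elem}}\label{app:ineq}

Put $s=1+\gamma\in(1,2)$. By symmetry and homogeneity we may take $x=e^t$ and $y=e^{-t}$ with $t\ge0$. We must show that $F(t)=(x+y)^s-x^s-y^s$ is at most $F(0)=2^s-2$. With $a=x/(x+y)\in[1/2,1)$,
\[
F'(t)=s(x+y)^s\bigl[(2a-1)-\psi(a)\bigr],\qquad \psi(a)=a^s-(1-a)^s .
\]
On this interval $\psi''(a)=s(s-1)\bigl[a^{s-2}-(1-a)^{s-2}\bigr]\le0$, and $\psi$ agrees with $2a-1$ at $a=1/2$ and $a=1$. Hence $\psi(a)\ge2a-1$, and $F'\le0$.

\end{document}
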